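# Finding and Certifying Optimal Support Vector Machines with the Ramp Loss and the Hard Margin Loss on Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

To determine what it costs to train a robust classifier exactly, we study the integer programs for the support vector machine (SVM) with the ramp loss and the hard margin loss. The kernel is linear, the dimension $d$ is fixed, and the $n$ observations are independent and identically distributed. We first give an algorithm that runs in expected time $O(n^{1+\varepsilon})$ and returns an exact global optimum with probability $1-n^{-\omega(1)}$. It applies to smooth, light-tailed distributions with positive densities, such as Gaussian mixtures, provided that some hyperplane predicts better than the constant classifiers. We then show that, on two spherical Gaussian classes in sufficiently large fixed dimension, any algorithm that proves optimality needs time $n^{\Omega(d/\log d)}$, even if it may leave a relative gap of order $n^{-1/3}$. This lower bound assumes that a standard worst-case lattice problem requires exponential quantum time. It holds for every formulation, family of cuts, and branching rule.

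## 1 Introduction

The support vector machine (SVM) classifies observations by solving a mathematical program that trades margin against training error. Bounding the error charged to each observation limits the influence of outliers, but makes the program nonconvex. Brooks [8] gives integer programming formulations for two bounded losses, the *ramp loss* and the *hard margin loss*, and asks whether their robustness repays the additional computation. On his simulated Gaussian data, root gaps above 55% remain after facet-defining cuts are added, even in two dimensions.

One line of work strengthens these integer programs. Belotti et al. [6] and Baldomero-Naranjo et al. [2] tighten the conditional constraints, and Santana et al. [22] use combinatorial Benders' cuts. Another line, represented by Collobert et al. [10], gives up global optimality in exchange for speed.

Worst-case theory concerns mainly the related problem of minimizing misclassifications. He and Little [15] solve it in time $O(n^{d+1})$, and Matheny and Phillips [16] give an additive approximation. Munteanu et al. [19] prove conditional lower bounds whose exponent is linear in $d$. Their instances are adversarial, so they do not determine the cost on data like those in [8].

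This paper shows that, on such data, the answer depends on whether a proof of optimality is required.

- **Finding.** For either loss, in any fixed dimension, an exact global optimum can be found with overwhelming probability in expected time $O(n^{1+\varepsilon})$ (Theorem 3.1). The distribution must satisfy the smoothness and nontriviality conditions of Assumption 2.1. Its best hyperplane need not be unique or nondegenerate.
- **Certifying.** On Brooks's uncontaminated Gaussian model, for all sufficiently large $d$, every algorithm whose lower bounds are always valid needs time $n^{\Omega(d/\log d)}$ to close the gap. This holds if the approximate shortest independent vectors problem requires exponential quantum time in the worst case (Theorem 4.1 and Corollary 4.1).

Several earlier ideas lie behind the first result. Mulmuley et al. [18] and Beier and Vöcking [5] show that random costs isolate optimal solutions. Dey et al. [11] bound branch-and-bound trees for random packing problems by counting nearly optimal solutions, and Grill et al. [14] take a similar approach to optimizing a Brownian path. Our count rests on a multiplicative anticoncentration inequality for monotone polytopes. O'Donnell et al. [20] prove additive inequalities of a related kind.

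A gap between searching and certifying has been described for the Sherrington–Kirkpatrick model. There Montanari [17] finds near-optimal solutions under a conjecture on the model, while Bandeira et al. [4] give evidence against certification by planting a better solution that cannot be detected. We use the same planting principle. Periodic signals are used to derive hardness of learning from lattice problems by Bruna et al. [9], Diakonikolas et al. [12], and Tiegel [24], with dimension that grows with the sample size. Brakerski et al. [7] obtain an exponent $\Omega(k/\log k)$ for random $k$-SUM from exponential lattice hardness. To reach fixed dimension, we run Regev's quantum reduction [21] with an exponentially faint signal along a tower of random overlattices. Overlattices with a prescribed quotient appear in the reductions of Gama et al. [13].

Section 2 states the formulations and the data model. Section 3 gives the algorithm, and Section 4 gives the lower bound. Section 5 discusses the results. Proofs are in the Appendix.

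## 2 Formulations

### 2.1 Ramp Loss and Hard Margin Loss

Let $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $i=1,\dots,n$, be a training set. Eliminating the integer and slack variables from the formulations in [8] and rescaling gives

$$
\mathrm{OPT}=\min_{w,b}F(w,b),\qquad F(w,b)=\frac{\|w\|^2}{2C}+\sum_{i=1}^n\ell\big(y_i(w\cdot x_i+b)\big). \tag{1}
$$

For the hard margin loss, $\ell(s)=\mathbf 1[s<1]$. For the ramp loss, $\ell(s)=\min\{1,(1-s)_+/2\}$, and our $C$ is twice that of [8]. Optimal integer variables can be read off from an optimal $(w,b)$. Enumerating the faces of the arrangement of the hyperplanes $w\cdot x_i+b=\pm1$ solves (1) in time $n^{d+O(1)}$.

Both losses have the form $\ell(s)=P(s<U)$, where $U=1$ for the hard margin loss and $U$ is uniform on $[-1,1]$ for the ramp loss.

**Remark 2.1.** The ramp loss of $(w,b)$ is the average, over $U$, of the misclassification loss of the rule that predicts $+1$ when $w\cdot x+b\ge U$. The hard margin loss is at least the ramp loss. Hence OPT is at least the minimum number of misclassifications of an affine classifier.

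### 2.2 Training Data

The observations are independent copies of $(X,Y)$, with each coordinate rounded down to $\lceil10\log_2n\rceil$ binary places. The parameter $C$ is a rational number with $O(\log n)$ bits. It may depend on $n$ but is bounded below by a positive constant. Time is measured in bit operations on a random access machine.

Let $R^*$ be the infimum of the misclassification probability over affine classifiers.

**Assumption 2.1.**

1. Both classes have positive probability and continuous, positive densities, and $Ee^{c\|X\|}<\infty$ for some $c>0$.
2. The functions $R_y(u,a)=P(Y=y,\ u\cdot X<a)$ are infinitely differentiable for $u\neq0$.
3. $R^*<\min_yP(Y=y)$.

The first two conditions hold when each class is a finite mixture of nonsingular Gaussians. All three hold for the *twonorm* distribution, in which $Y$ is uniform and $X=Ye_1+\mathcal N(0,I_d)$. Up to a rigid motion, this is the uncontaminated model of [8]. For it, $R^*$ is the Bayes error.

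## 3 Finding an Optimal Solution

### 3.1 Bounds on Cubes

Write $w=u/h$ and $b=-a/h$, with $\|u\|_\infty=1$ and $h>0$. For $\theta=(u,a,h)$ put

$$
m_\theta(x)=u\cdot x-a,\qquad \ell_\theta(x,y)=\ell\big(y\,m_\theta(x)/h\big),\qquad \mathcal E(\theta)=\sum_i\ell_\theta(x_i,y_i).
$$

Then $F(\theta)=\|u\|^2/(2Ch^2)+\mathcal E(\theta)$. Fixing one coordinate $u_j=\pm1$ gives $2d$ charts of dimension $d+1$.

Fix a small rational $\varepsilon>0$. In each chart, cover the region $|a|,h\le\lceil\log n\rceil$ with closed dyadic *root cubes* of a common side in $(n^{-\varepsilon}/2,n^{-\varepsilon}]$. Points with $h=0$ are always omitted. A dyadic cube with side in $[1/n,2/n)$ is a *leaf*.

Let $Q$ have side $\rho$ and center $\theta_Q=(u_Q,a_Q,h_Q)$. Call $Q$ *inner* if the loss is the ramp loss and $h_Q\ge2\rho$. Define

$$
e_Q=n^\varepsilon\sqrt{n\rho}\cdot\begin{cases}\rho/h_Q&\text{if $Q$ is inner,}\\1&\text{otherwise.}\end{cases}
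$$

For a leaf, the bound $\mathrm{LB}(Q)$ is the exact minimum of $F$ on $Q$.

For any other cube, we interpolate on an equally spaced interior tensor grid, using a polynomial of degree $\lceil4/\varepsilon\rceil$ in each variable. If $Q$ is inner, we interpolate $h\,\mathcal E$ and divide the result by $h$. Otherwise we interpolate $\mathcal E$. We add the margin term, compute the infimum over $Q$ to within $e_Q/4$, and subtract $e_Q/2$. The result is $\mathrm{LB}(Q)$.

### 3.2 The Branching Procedure

1. Let $\bar F$ be the least value of $F$ at the centers of the root cubes. Discard every root cube $Q$ with $\sum_i\inf_{\theta\in Q}\ell_\theta(x_i,y_i)>\bar F$.
2. Select a remaining cube with the least bound.
3. If it is a leaf, return its minimizer. Otherwise replace it by its $2^{d+1}$ children and go to Step 2.

**Theorem 3.1.** *Fix $d$ and a distribution satisfying Assumption 2.1. For either loss, the procedure returns an exact global minimizer of (1) with probability $1-n^{-\omega(1)}$. Its expected running time is $O(n^{1+c\varepsilon})$, where $c$ depends only on $d$.*

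*Proof.* See Section 7. □

Since $\varepsilon$ is arbitrary, the exponent can be made as close to 1 as desired. The procedure does not need to know the distribution. However, its interpolated bounds are valid only with high probability, so it does not prove that its answer is optimal.

## 4 Proving Optimality

In this section $C$ is a fixed positive rational, and either loss may be used.

**Definition 4.1.** A *certifier with exponent $K\ge1$* in dimension $d$ is a possibly randomized algorithm with two properties.

1. On every training set, any number that it outputs is at most OPT.
2. For all large $n$, on a twonorm sample, with probability at least $1/2$ it outputs a number that is at least $\mathrm{OPT}-n^{2/3}$ within time $O(n^K)$.

Any exact branch-and-cut method has the first property. If it solves at least half of the twonorm instances in time $O(n^K)$, then it has the second. Since OPT is of order $n$, the definition allows a relative gap of order $n^{-1/3}$.

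For a lattice $L\subset\mathbb R^N$, let $\lambda_j(L)$ be the least radius of a ball about the origin that contains $j$ linearly independent lattice vectors. By SIVP we mean the following problem: given a basis with $\mathrm{poly}(N)$ bits, find $N$ linearly independent lattice vectors of length at most $N^2\lambda_N(L)$.

**Theorem 4.1.** *There are absolute constants $d_0$ and $c_0$ with the following property. If a certifier with exponent $K$ exists in some dimension $d\ge d_0$, then a quantum algorithm solves every instance of SIVP, with probability at least $2/3$, in time*

$$
2^{c_0KN(\log d)/d}\,\mathrm{poly}(N).
$$

*Proof.* See Section 8. □

The known algorithms for this problem with polynomial approximation factors, classical or quantum, take exponential time. That this is necessary is a common hypothesis in lattice cryptography.

**Corollary 4.1.** *Suppose that for some $c>0$, SIVP has no quantum algorithm with running time $O(2^{cN})$. Then every certifier in dimension $d\ge d_0$ has exponent $\Omega(d/\log d)$. On the same data, an exact optimum can be found with probability $1-n^{-\omega(1)}$ in expected time $O(n^{1+\varepsilon})$, for every $\varepsilon>0$.*

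*Proof.* Theorem 4.1 forces $c_0K(\log d)/d\ge c$. The second statement is Theorem 3.1. □

## 5 Discussion

For smooth data in fixed dimension, an exactly optimal robust linear classifier costs asymptotically little more than reading the training set. Under the lattice hypothesis, the exponent for proving optimality grows almost linearly with $d$, even without outliers. In particular, no improvement in cuts, bound tightening, or conic relaxation can give an exact solver that typically runs in time $f(d)\,n^{O(1)}$ on twonorm data.

The results are asymptotic. The constants in Theorem 3.1 depend on $d$, $\varepsilon$, and the distribution, and we have not tested the procedure computationally. The lower bound is conditional and says nothing about small $d$. It remains open whether the factor $\log d$ can be removed, and what happens for kernels of infinite rank.

## 6 Appendix

We write "w.o.p." for "with probability $1-n^{-\omega(1)}$". The notation $\tilde O$ hides powers of $\log n$. All w.o.p. estimates below are uniform over the polynomially many cubes and pairs of cubes, and so hold for all of them simultaneously. Auxiliary notation is local to each section.

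We use one standard bound from empirical process theory. Let $Z_1,\dots,Z_n$ be independent and identically distributed. Let $\{\phi_\theta\}$ be a semialgebraic family of bounded complexity with $|\phi_\theta|\le G$. Then, w.o.p.,

$$
\sup_\theta\Big|\sum_i\big(\phi_\theta(Z_i)-E\phi_\theta\big)\Big|=\tilde O\big(\sqrt{nEG^2}+\|G\|_\infty\big). \tag{2}
$$

Such a family is a VC-subgraph class, so (2) follows from the maximal inequality [25, Theorem 2.14.1] and Talagrand's inequality [23].

Under Assumption 2.1, w.o.p. every observation has norm at most $\log^2n$. When applying (2), we set the functions to zero outside this ball. This changes their expectations by $n^{-\omega(1)}$.

## 7 Proof of Theorem 3.1

### 7.1 Isolation

The first lemma says that slightly relaxing a system of monotone inequalities at most doubles the probability of satisfying it, up to a small additive term.

**Lemma 7.1.** *Let $L$ exceed an absolute constant. Take at most $e^L$ sets $D_j\subseteq\{1,\dots,m\}$, each of size at least $L^{20}$, and real numbers $c_j$. Put*

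$$
a_j=\mathbf 1_{D_j}/\sqrt{|D_j|},\qquad s_j(\sigma)=a_j\cdot\sigma-c_j,\qquad s=\min_js_j.
$$

*For uniform $\sigma\in\{-1,1\}^m$,*

$$
P(s\ge-L^{-8})\le2P(s>0)+e^{-L}.
$$

*Proof.* Call an event *rare* if its probability is $e^{-\Omega(L^2)}$. Put $\alpha=1/L$ and $J(\sigma)=\{j:s_j(\sigma)\le\alpha\}$. For nonempty $J$, let $a(J)$ be the point of least norm in the convex hull of $\{a_j:j\in J\}$. Call $J$ *coherent* if it is empty or $\|a(J)\|\ge L^{-2}$. Subsets of coherent sets are coherent.

*Step 1: it is rare that $s(\sigma)\ge-\alpha$ while $J(\sigma)$ is not coherent.* By Hoeffding's inequality, it suffices to bound the part $B$ of this event on which $|a_j\cdot\sigma|\le L$ for all $j$.

Obtain $\sigma'$ by resampling each coordinate independently with probability $\alpha^2$. Fix $\sigma\in B$ and $j\in J=J(\sigma)$. Then $s_j(\sigma')$ has mean at most $2\alpha$ and variance in $[\alpha^2,2\alpha^2]$. Its centered summands are at most $2L^{-10}$ in absolute value. The Berry–Esseen theorem gives $P(s_j(\sigma')\le-2\alpha)\ge c$ for an absolute $c>0$.

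Write $a(J)=\sum_j\pi_ja_j$ as a convex combination, and let

$$
G(\sigma')=\sum_j\pi_j\big(-\alpha-s_j(\sigma')\big)_+.
$$

Then $EG\ge c\alpha$. Because the $a_j$ are nonnegative, changing coordinate $i$ changes $G$ by at most $2a(J)_i$. McDiarmid's inequality gives $P(G=0)\le e^{-c^2L^2/2}$.

Now $\sigma'\in B$ implies $G=0$. The resampling operator is positive semidefinite and fixes constants, so

$$
P(B)^2\le P(\sigma\in B,\ \sigma'\in B)\le P(B)\,e^{-c^2L^2/2}.
$$

Thus $B$ is rare.

*Step 2: choosing a direction.* Put each coordinate in a set $I$ independently with probability $L^{-4}$. Let $\sigma^0$ be $\sigma$ with the coordinates in $I$ set to zero. By the Bernstein and Chernoff inequalities, outside a rare event we have, for all $j$ and $l$,

$$
|a_j\cdot(\sigma-\sigma^0)|\le\alpha/3,\qquad |I\cap D_j\cap D_l|\ge\tfrac12L^{-4}|D_j\cap D_l|-L^2. \tag{3}
$$

Let $J^0=\{j:s_j(\sigma^0)\le2\alpha/3\}$. If $J^0$ is nonempty and coherent, set $\psi=a(J^0)/\|a(J^0)\|^2$. Otherwise set $\psi=0$. The vector $\psi$ depends only on $(I,\sigma^0)$, is nonnegative, and has norm at most $L^2$.

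When $\psi\ne0$, it is a nonnegative combination of the $a_l$ with total weight at most $L^4$. The least-norm property gives $a_j\cdot\psi\ge1$ for $j\in J^0$. The second part of (3) then gives

$$
\sum_{i\in I}a_{j,i}\psi_i\ge\tfrac12L^{-4}-L^{-14}\ge\tfrac14L^{-4}\qquad(j\in J^0). \tag{4}
$$

*Step 3: shifting.* Obtain $\sigma^+$ from $\sigma$ by setting each coordinate $i\in I$ to $+1$, independently, with probability $16L^{-4}\psi_i$.

Condition on $(I,\sigma^0)$ satisfying (4), and let $j\in J^0$. The number of coordinates of $D_j$ that change is a sum of independent indicators. Its mean is at least $2L^{-8}\sqrt{|D_j|}\ge2L^2$. Outside a rare event it is at least half its mean, and then $s_j$ increases by at least $2L^{-8}$.

Suppose that $s(\sigma)\ge-L^{-8}$ and none of the rare events occurs. By (3), $J^0\subseteq J(\sigma)$, so $J^0$ is coherent by Step 1. Hence $s_j(\sigma^+)>0$ for $j\in J^0$. For the other indices, $s_j(\sigma^+)\ge s_j(\sigma)>\alpha/3$. Therefore $s(\sigma^+)>0$.

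Finally, given $(I,\sigma^0)$, the density of $\sigma^+$ relative to the uniform law, evaluated at $\sigma^+$, is

$$
\prod_{i\in I}(1+16L^{-4}\psi_i\sigma_i^+)\le\exp\Big(16L^{-4}\sum_{i\in I}\psi_i\sigma_i^+\Big).
$$

The last sum has mean at most 16, and by Hoeffding's inequality it rarely exceeds $16+L^3$. So the density is at most 2 outside a rare event. It follows that $P(s(\sigma^+)>0)\le2P(s(\sigma)>0)+e^{-\Omega(L^2)}$. □

**Lemma 7.2.** *Let $L$ be as above, $k\ge L^{20}$, and $|V|\le e^L$. For $v\in V$ let $\Phi(v)=c_v+\sigma\cdot\zeta(v)$, where $\zeta(v)\in\{0,1\}^m$ and $\sigma$ is a uniform sign vector. Let $H(v,v')$ be the Hamming distance between $\zeta(v)$ and $\zeta(v')$. The expected number of $v$ such that*

$$
\Phi(v)\le\Phi(v')+L^{-8}\sqrt{H(v,v')}\quad\text{whenever }H(v,v')\ge k \tag{5}
$$

*is at most $1+2\max_v|\{v':H(v,v')<k\}|$.*

*Proof.* Fix $v$ and replace $\sigma_i$ by $(1-2\zeta_i(v))\sigma_i$. Then $\Phi(v')-\Phi(v)$ is a constant plus the sum of the signs at which $\zeta(v')$ and $\zeta(v)$ differ. By Lemma 7.1, the probability of (5) is at most $e^{-L}$ plus twice the probability that $v$ strictly beats every $v'$ at distance at least $k$. Any two elements with the latter property are at distance less than $k$. Sum over $v$. □

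### 7.2 Validity of the Bounds

**Lemma 7.3.** *There is a constant $A$ such that, w.o.p., every global minimizer lies in a root cube retained in Step 1, and every retained cube lies in the region $|a|,h\le A$.*

*Proof.* Choose $\kappa>0$ with $R^*+4\kappa\le\min_yP(Y=y)$. Some fixed $\theta$ with small $h>0$ has expected loss less than $R^*+\kappa/2$. Using the nearest center of a root cube, we get $\bar F\le n(R^*+\kappa)$ w.o.p. Choose a constant $r$ such that, w.o.p., each class has at least $n(R^*+3\kappa)$ observations with $\|x\|_1\le r$.

Let $Q$ be a root cube or a single point, and suppose that it contains a point with $\max\{|a|,h\}>A$. Consider the values $m_\theta(x)/h$ for $\theta\in Q$ and $\|x\|_1\le r$. Take $A$ large. If $|a|\ge2h$ at that point, these values are all at least $1$ or all at most $-1$. Otherwise $h>A/2$, and they lie in an interval of length at most $\kappa$.

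The ramp loss satisfies $\ell(s)+\ell(-s)=1$ and is at most the hard margin loss. In both cases, therefore,

$$
\sum_i\inf_{\theta\in Q}\ell_\theta(x_i,y_i)\ge n(R^*+3\kappa)(1-\kappa)>\bar F.
$$

The same bound holds when $w=0$. So such cubes are discarded and such points are not optimal. A cube containing a global minimizer is never discarded. □

From now on, all cubes lie in the region $|a|,h\le A$. We write $m_Q$ for $m_{\theta_Q}$.

**Lemma 7.4.** *W.o.p., every bound is computed in time $\tilde O(n)$ and satisfies*

$$
\inf_QF-e_Q\le\mathrm{LB}(Q)\le\inf_QF.
$$

*Proof.* Call an observation *near $Q$* if $m_Q(x)$ is within $\rho\log^3n$ of $h_Q$ or $-h_Q$. This event has probability $\tilde O(\rho)$.

If $Q$ is not inner, then $\ell_\theta-\ell_{\theta_Q}$ vanishes for $\theta\in Q$ except at near observations. By (2), uniformly on $Q$,

$$
\mathcal E(\theta)=\text{constant}+nE\ell_\theta+\tilde O(\sqrt{n\rho}).
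$$

If $Q$ is inner, use the identity

$$
2h\,\ell_\theta(x,y)=\big(h-y\,m_\theta(x)\big)_+-\big(-h-y\,m_\theta(x)\big)_+.
$$

This function is affine on $Q$ unless the observation is near $Q$. In that case it varies by $\tilde O(\rho)$. Apply (2) to $(h\ell_\theta-h_Q\ell_{\theta_Q})\mathbf 1[\text{near}]$ to obtain

$$
h\,\mathcal E(\theta)=\text{affine function}+nh\,E\ell_\theta+\tilde O(\rho\sqrt{n\rho}).
$$

Up to a rounding error of $O(n^{-10})$,

$$
E\ell_\theta=E_U\big[R_1(u,a+Uh)+P(Y=-1)-R_{-1}(u,a-Uh)\big].
$$

The right side is smooth on the closed region, including $h=0$. Its Taylor polynomial of degree $\lceil4/\varepsilon\rceil-1$ has error $O(n^{-4})$ on $Q$. Thus the interpolated function is within $\tilde O(\sqrt{n\rho})$, or $\tilde O(\rho\sqrt{n\rho})$ for inner cubes, of a polynomial in the interpolation space.

Interpolation on a fixed grid increases this error by at most a constant factor. The resulting approximation of $F$ therefore has error $o(e_Q)$, which proves the inequalities.

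Evaluating $\mathcal E$ on the grid takes time $\tilde O(n)$. Minimizing the approximation is a semialgebraic problem of constant size. Bisection and Tarski's decision procedure solve it to the required accuracy in polylogarithmic time.

For a leaf, w.o.p. only $\tilde O(1)$ observations are near $Q$. The total loss of the others is affine in $(w,b)$, and $Q$ is a polyhedron in these coordinates. Cut $Q$ by the hyperplanes $w\cdot x_i+b=\pm1$ of the near observations. On each face, $F$ is a convex quadratic function, which we minimize over the closure of the face. Both losses are lower semicontinuous, so the best of these solutions minimizes $F$ on $Q$. □

### 7.3 The Size of the Tree

Call $Q$ *competitive* if $\inf_QF\le\mathrm{OPT}+e_Q$.

**Lemma 7.5.** *For each side $\rho$, the expected number of competitive cubes is $O(n^{c\varepsilon})$, where $c$ depends only on $d$.*

*Proof.* We treat the chart $u_1=1$. The others are analogous. We divide its cubes of side $\rho$ into groups. To each group we assign a displacement $\delta$, an indicator $\zeta(Q)$ of an observation, a scale $\nu_Q$, and a tolerance $t$.

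| Group | Cubes | $\delta$ | $\zeta(Q)$ | $\nu_Q$ | $t$ |
|---|---|---|---|---|---|
| (a) | hard margin loss, all | $2M$ | $\ell_{\theta_Q}(x,y)$ | $1/2$ | $n^{\varepsilon}\sqrt{n\rho}$ |
| (b) | ramp loss, $h_Q<n^{4\varepsilon}\rho$ | $2M$ | $\mathbf 1[y\,m_Q(x)<0]$ | $1/2$ | $n^{3\varepsilon}\sqrt{n\rho}$ |
| (c) | ramp loss, $h_0\le h_Q<(1+n^{-\varepsilon})h_0$ | $\rho$ | $\mathbf 1[-h_Q<m_Q(x)<h_Q]$ | $\rho/(4h_Q)$ | $n^{\varepsilon}\sqrt{n\rho}$ |

Here $M>2A+d$ is a fixed power of two. In (c) we have $h_0\ge n^{4\varepsilon}\rho$, and $O(n^\varepsilon\log n)$ values of $h_0$ cover all remaining cubes. Fix one group.

*Step 1: extracting random signs.* Since the densities are positive and continuous, the distribution has a component of constant weight that is uniform on $[-M,3M)\times[0,1)^{d-1}$ with a uniform label. Let $I$ index the observations drawn from this component.

For $i\in I$, write $x_i=\tilde x_i+\xi_i\delta e_1$. Here $\xi_i$ is a fair bit independent of $(\tilde x_i,y_i)$, and the first coordinate of $\tilde x_i$ is uniform on alternate intervals of length $\delta$, starting at $-M$. This decomposition commutes with rounding. Let $\zeta_i(Q)$ be the indicator in the table, evaluated at $(\tilde x_i,y_i)$. Put

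$$
\sigma_i=\begin{cases}1-2\xi_i&\text{in (a) and (b),}\\y_i(1-2\xi_i)&\text{in (c),}\end{cases}\qquad S(Q)=\sum_{i\in I}\sigma_i\zeta_i(Q).
$$

Let $F_0$ be the expectation of $F$ over the bits alone. Then

$$
F(\theta)=F_0(\theta)+\sum_{i\in I}(\xi_i-\tfrac12)\Delta_i(\theta),\qquad \Delta_i(\theta)=\ell_\theta(\tilde x_i+\delta e_1,y_i)-\ell_\theta(\tilde x_i,y_i).
$$

We claim that, w.o.p. and uniformly over $\theta\in Q$,

$$
F(\theta)=F_0(\theta)+W+\nu_Q\big(S(Q)+o(t)\big), \tag{6}
$$

where $W$ does not depend on $Q$ or $\theta$.

In (a) and (b), the displaced point has loss $\mathbf 1[y_i=-1]$ for every $\theta$, and these terms form $W$. The difference $\ell_\theta(\tilde x_i,y_i)-\zeta_i(Q)$ vanishes outside a set of probability $\tilde O(\rho)$ in (a), and $\tilde O(n^{4\varepsilon}\rho)$ in (b). Now apply (2).

In (c), take $W=0$. The remainder $\Delta_i(\theta)+2y_i\nu_Q\zeta_i(Q)$ is $O(\nu_Q)$ at near observations. Elsewhere it is $O(\nu_Q\rho/h_Q)\,\zeta_i(Q)$. Its envelope has second moment

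$$
\tilde O\big(\nu_Q^2(\rho+\rho^2/h_Q)\big)=\tilde O(\nu_Q^2\rho),
$$

so (2) again gives (6).

*Step 2: distances.* Let $H(Q,Q')=\sum_{i\in I}|\zeta_i(Q)-\zeta_i(Q')|$. Set $h_0=1$ in (a) and (b). We claim that, w.o.p.,

$$
H(Q,Q')\ge c'n\min\{\|\theta_Q-\theta_{Q'}\|,\,h_0\}-\tilde O(n\rho), \tag{7}
$$

for a constant $c'>0$. In (b), the norm omits the coordinate $h$.

Fix the last $d-1$ coordinates of $\tilde x$, and let $\tau$ and $\tau'$ be the zeros of $m_Q$ and $m_{Q'}$ on the remaining line. The two indicators differ on at most two intervals in $[-M,M)$. Their total length is

- $|\tau-\tau'+y(h_Q-h_{Q'})|$ in (a);
- $|\tau-\tau'|$ in (b);
- at least $\min\{|\tau-\tau'|+|h_Q-h_{Q'}|,\,h_0\}$ in (c).

An interval of length $l$ has probability $\Omega(l)-O(\rho)$. Moreover, $\tau-\tau'$ is affine in the other coordinates. Its mean absolute value and its maximum absolute value are both comparable to the norm of its coefficients. Averaging over these coordinates and the label, and applying Chernoff's inequality, proves (7).

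*Step 3: applying isolation.* Let $\nu=1/2$ in (a) and (b), and $\nu=\rho/(4h_0)$ in (c). Define

$$
\Phi(Q)=\nu^{-1}\inf_QF_0+S(Q).
$$

If $Q$ is competitive and $Q'$ is in its group, then (6) and $e_Q=O(\nu t)$ give

$$
\Phi(Q)-\Phi(Q')\le O(t)+\Big|\frac{\nu_Q}{\nu}-1\Big|\,|S(Q)-S(Q')|+\frac{|\nu_Q-\nu_{Q'}|}{\nu}\,|S(Q')|.
$$

The last two terms occur only in (c). Write $H=H(Q,Q')$. W.o.p., the first of them is $\tilde O(n^{-\varepsilon}\sqrt H)$. The second is

$$
\tilde O\Big(\frac{|h_Q-h_{Q'}|}{h_0}\sqrt{nh_0}\Big)=\tilde O\Big(n^{-\varepsilon/2}\sqrt{n|h_Q-h_{Q'}|}\Big)=\tilde O\Big(n^{-\varepsilon/2}\sqrt{H+n\rho}\Big),
$$

where the last step uses (7).

Take $k=n^\varepsilon t^2$ and $L=\log^2n$. Whenever $H\ge k$, we obtain $\Phi(Q)-\Phi(Q')\le\tilde O(n^{-\varepsilon/2})\sqrt H$. So, w.o.p., every competitive cube satisfies (5).

Now condition on everything except the bits. This fixes $F_0$ and the distances, and leaves $\sigma$ uniform. By (7), $H<k$ forces the centers to be within $O(n^{7\varepsilon}\rho)$ of each other. In (b) this uses $h_Q,h_{Q'}<n^{4\varepsilon}\rho$. In (c) it uses $k/n=n^{3\varepsilon}\rho=o(h_0)$.

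Lemma 7.2 bounds the expected number of cubes satisfying (5) by $O(n^{7\varepsilon(d+1)})$. The exceptional events contribute $o(1)$, since there are only polynomially many cubes. Sum over the groups and charts. □

*Proof of Theorem 3.1.* By Lemmas 7.3 and 7.4, w.o.p. the remaining cubes always include one that contains a global minimizer, and its bound is at most OPT. The first leaf selected is therefore optimal, and every cube that is split is competitive.

There are $\tilde O(n^{\varepsilon(d+1)})$ root cubes and $O(\log n)$ sides. Each root cube and each split costs $\tilde O(n)$, so Lemma 7.5 gives the stated expected time. On the exceptional events the time is still polynomial in the input length, and their contribution is negligible. □

## 8 Proof of Theorem 4.1

Fix a certifier with exponent $K$, and put $D=d-1$. Implied constants in exponents are absolute. Other constants may depend on $d$, $C$, and the certifier.

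### 8.1 A Certifier Recovers Faint Frequencies

**Lemma 8.1.** *Let $q$ be a large prime and $n=q^{24}$. Suppose that we can draw independent pairs $(a,\psi)\in\mathbb Z_q^D\times\mathbb R/\mathbb Z$ such that $a$ is within $n^{-2}$ of uniform in total variation, and*

$$
\big|E[e^{2\pi i\psi}\mid a]-\beta e^{2\pi i\,a\cdot s/q}\big|\le n^{-2} \tag{8}
$$

*for unknown $s\in\mathbb Z_q^D$ and $\beta\in[1/q,1]$. For any integer $R\ge1$, we can find $s$ with probability at least $1-2^{-R}$, using $Rq^{26}$ pairs and time $Rq^{O(K)}$.*

*Proof.* We first construct a test that distinguishes the case $\beta=0$ from the case $\beta\ge1/q$.

*Constructing an observation.* Write $x=(x_1,x_\perp)$, and let $[\cdot]$ denote rounding to the nearest integer vector. Let $p_y(x_1)$ be the joint density of $(X_1,Y)$ under twonorm. Let $\chi(x_\perp)$ be the indicator of

$$
\|q^2x_\perp-[q^2x_\perp]\|_\infty\le\frac1{4D}.
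$$

Given $(a,\psi)$, draw $x_\perp$ from $\mathcal N(0,I_D)$ conditioned on $[q^2x_\perp]\equiv a\pmod q$. Draw $x_1$ independently with density $p_1+p_{-1}$. Assign the label $y$ with probability

$$
\frac{p_y(x_1)+\frac y{20}\,\chi(x_\perp)\,e^{-x_1^2}\sin2\pi(q^6x_1+\psi)}{p_1(x_1)+p_{-1}(x_1)}. \tag{9}
$$

This is a probability because $p_y(x_1)\ge e^{-x_1^2}/20$. Finally, round $x$ as in Section 2.2.

By Poisson summation, the residue of $[q^2x_\perp]$ for an unconditioned Gaussian is uniform up to $e^{-\Omega(q^2)}$. The law of the observation depends linearly on the two functions $P(a)$ and $P(a)E[e^{2\pi i\psi}\mid a]$, and on nothing else about the pair. The coordinates can be sampled separately, with total variation error $n^{-2}$, in time $q^{O(1)}$. Over $n$ observations, all these errors total $o(1)$. We may therefore analyze the test as if $x_\perp$ were exactly Gaussian and (8) had no error.

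*The case $\beta=0$.* The perturbation in (9) averages to zero, so the sample is twonorm. Rounding cannot reduce the Bayes error. By Remark 2.1 and (2), $\mathrm{OPT}\ge nR^*-n^{2/3}$ with probability $1-o(1)$. Hence, with probability at least $1/2-o(1)$, the certifier outputs a number at least $nR^*-2n^{2/3}$ within its time limit.

*The case $\beta\ge1/q$.* Represent the entries of $s$ in $[-q/2,q/2]$, and let

$$
m(x)=x_1+q^{-5}s\cdot x_\perp.
$$

Given $x$, the mean of the sine in (9) is $\beta\sin2\pi(q^6m(x)+\omega)$, where

$$
\omega=s\cdot\big([q^2x_\perp]-q^2x_\perp\big)/q.
$$

When $\chi=1$ we have $|\omega|\le1/8$.

The normal vector of $m$ makes an angle $O(q^{-4})$ with $e_1$. Under twonorm, the classifier $\operatorname{sgn}m$ therefore has error $R^*+O(q^{-8})$. The perturbation lowers this error by

$$
\frac\beta{20}\,E\Big[\chi(x_\perp)\int\operatorname{sgn}(m)\,e^{-x_1^2}\sin2\pi(q^6m+\omega)\,dx_1\Big].
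$$

Let $\tau=-q^{-5}s\cdot x_\perp$. Integrating by parts twice on each side of $\tau$ shows that the inner integral equals

$$
\frac{e^{-\tau^2}\cos2\pi\omega}{\pi q^6}+O(q^{-12}).
$$

Here $\cos2\pi\omega>0.7$ when $\chi=1$. Also $E\chi$ is bounded below, and $\tau\to0$ in probability. The error of $\operatorname{sgn}m$ is therefore at most $R^*-\Omega(q^{-7})$.

Now take $w\cdot x+b=q^8m(x)$. On the rounded observation, either loss is at most $\mathbf 1[y\,m(x)<2q^{-8}]$. The mean of this indicator exceeds the classification error by $O(q^{-8})$, and the margin term is $O(q^{16})$. By Hoeffding's inequality, with probability $1-o(1)$,

$$
\mathrm{OPT}\le nR^*-\Omega(q^{17}).
$$

The certifier's output is valid on every input, and $n^{2/3}=q^{16}$. So in this case it outputs a number at least $nR^*-3n^{2/3}$ with probability $o(1)$. Comparing its output with a threshold between $nR^*-3n^{2/3}$ and $nR^*-2n^{2/3}$ distinguishes the two cases. Repetition makes the error exponentially small.

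*Recovering $s$.* To test whether $s_j=g$, replace each pair by

$$
(a+re_j,\ \psi+rg/q),
$$

with a fresh uniform $r\in\mathbb Z_q$. This multiplies $\beta$ by $E\,e^{2\pi ir(g-s_j)/q}=\mathbf 1[g=s_j]$. It does not increase the $\ell_1$ errors in $P(a)$ and $P(a)E[e^{2\pi i\psi}\mid a]$. Run the amplified test for all $Dq$ choices of $(j,g)$. □

### 8.2 A Tower of Lattices

Let $\gamma_r(x)=e^{-\pi\|x\|^2/r^2}$, and extend $\gamma_r$ to sets by summation. Let $\mathcal D_{L,r}$ be the distribution on $L$ proportional to $\gamma_r$, and let $L^*$ be the dual lattice. A *$\delta$-decoder* for a lattice returns the closest lattice vector to any input within distance $\delta$ of the lattice. We use the following results, for large $N$.

- **(L1)** If $r>2^{2N}\lambda_N(L)$, then $\mathcal D_{L,r}$ can be sampled in polynomial time with total variation error $2^{-\Omega(N)}$ [21, Lemma 3.2].
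- **(L2)** Given a $\delta$-decoder for $L^*$ with $\delta<\lambda_1(L^*)/2$, a polynomial-time quantum oracle algorithm samples $\mathcal D_{L,\sqrt N/(\sqrt2\delta)}$ with error $2^{-\Omega(N)}$ [21, Lemma 3.14 and its proof].
- **(L3)** If $r\ge\sqrt N\lambda_N(L)$, then $\gamma_{1/r}(L^*\setminus\{0\})\le4^{-N}$ [21, Lemma 2.12].
- **(L4)** Let $\phi\ge\sqrt{2N}\lambda_N(L)$. Given a sampler for $\mathcal D_{L,r}$ that is correct for every $r>\phi$, polynomially many calls yield, with high probability, $N$ independent lattice vectors of length at most $2\sqrt N\phi$ [21, Lemma 3.17].
- **(L5)** We have $\lambda_N(L)\lambda_1(L^*)\le N$, and $\gamma_{tr}(L)\le t^N\gamma_r(L)$ for $t\ge1$ [3].
- **(L6)** A lattice vector within $2^{N/2}$ times the least distance to a given point can be found in polynomial time [1].

Fix $L$ and $r_0>2D\sqrt N\lambda_N(L)$. Choose a prime $q$ between $(8D)^{N/D}$ and twice that number. Put

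$$
J=3N,\qquad r_j=r_0D^{-j},\qquad \delta_j=\frac{\sqrt N}{\sqrt2\,r_j}.
$$

Choose a uniformly random homomorphism $T:L^*\to\mathbb Z_{q^J}^D$. For $0\le j\le J$, define

$$
\Lambda_j=\{y\in L^*:Ty\equiv0\pmod{q^j}\},\qquad L_j=\Lambda_j^*.
$$

Thus $L=L_0\subseteq L_1\subseteq\dots\subseteq L_J$.

**Lemma 8.2.** *With probability $1-2^{-\Omega(N)}$, we have $\Lambda_j/\Lambda_{j+1}\cong\mathbb Z_q^D$ for $j<J$, and, for $j\le J$,*

$$
\gamma_{2/r_{j+1}}(\Lambda_j\setminus\{0\})\le2^{-N},\qquad \lambda_1(\Lambda_j)\ge D\,2^j\delta_j. \tag{10}
$$

*Proof.* Except with probability at most $q^{D-N}$, the map $T$ is surjective modulo $q$, and hence modulo every $q^j$. This gives the quotients.

Put $\sigma=2D/r_0$. By (L3), $\gamma_\sigma(L^*\setminus\{0\})\le4^{-N}$. For $y\in L^*$, let $v\le j$ be largest such that $y\in q^vL^*$. Then $y\in\Lambda_j$ with probability $q^{-D(j-v)}$. Since $q\ge2D$ and $q^D\ge(8D)^N$, (L5) gives

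$$
\begin{aligned}
E\,\gamma_{\sigma(2D)^j}(\Lambda_j\setminus\{0\})&\le\sum_{v=0}^jq^{-D(j-v)}\,\gamma_{\sigma(2D)^{j-v}}(L^*\setminus\{0\})\\
&\le4^{-N}+2\sum_{l\ge1}4^{-Nl}\le4\cdot4^{-N}.
\end{aligned}
$$

By Markov's inequality, with probability $1-2^{-\Omega(N)}$ we have $\gamma_{\sigma(2D)^j}(\Lambda_j\setminus\{0\})\le2^{-N}$ for all $j\le J$. The first part of (10) follows because $2/r_{j+1}=\sigma D^j$. Considering the term of a shortest vector gives

$$
\lambda_1(\Lambda_j)\ge\sqrt{N\ln2/\pi}\;\sigma(2D)^j\ge D\,2^j\delta_j.\qquad\square
$$

Fix a tower with these properties. Since $q=2^{O(N(\log d)/d)}$, we may take $d_0$ large enough that $q^{50}\le2^N$.

**Lemma 8.3.** *Let $j<J$ and $x=\kappa+e$, with $\kappa\in\Lambda_j$ and $\|e\|\le\delta_j$. Given $x$ and $Rq^{26}$ independent samples from $\mathcal D_{L_{j+1},r_{j+1}}$, we can find $\kappa$ modulo $\Lambda_{j+1}$ with probability at least $1-2^{-R}$. The time is $Rq^{O(K)}$ times a polynomial in the bit lengths.*

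*Proof.* The inner product modulo 1 is a perfect pairing between $L_{j+1}/L_j$ and $\Lambda_j/\Lambda_{j+1}$. By linear algebra, we can identify both groups with $\mathbb Z_q^D$ so that

$$
v\cdot\kappa\equiv a(v)\cdot s(\kappa)/q\pmod1.
$$

From a sample $v$, form the pair $(a(v),\ v\cdot x\bmod1)$.

Write $r=r_{j+1}$. For any coset $c+L_j$, Poisson summation gives

$$
\sum_{v\in c+L_j}\gamma_r(v)e^{2\pi i\,v\cdot e}=\frac{r^N}{\det L_j}\sum_{y\in\Lambda_j}e^{2\pi i\,y\cdot c}\,\gamma_{1/r}(y-e).
$$

For $y\ne0$, (10) gives $\|y-e\|\ge\|y\|/2$. The terms with $y\ne0$ in the last sum therefore have total absolute value at most $\gamma_{2/r}(\Lambda_j\setminus\{0\})\le2^{-N}$.

Applying this with $e=0$ shows that $a(v)$ is uniform up to a factor $1+O(2^{-N})$. Applying it with the given $e$ shows that (8) holds, with error $O(2^{-N})\le q^{-48}$, for $s=s(\kappa)$ and

$$
\beta=e^{-\pi r^2\|e\|^2}\ge e^{-\pi N/(2D^2)}\ge1/q.
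$$

Lemma 8.1 recovers $s(\kappa)$. □

*Proof of Theorem 4.1.* For $j=J,J-1,\dots,0$, we produce a list of $Rq^{26}$ samples from $\mathcal D_{L_j,r_j}$. Here $R$ is a sufficiently large polynomial in $N$.

By (10) and (L5),

$$
\lambda_N(L_J)\le\frac{\sqrt{2N}\,r_J}{D\,2^J}<2^{-2N}r_J.
$$

So (L1) supplies the first list.

Suppose that the lists for $j+1,\dots,J$ are available. We build a $\delta_j$-decoder for $\Lambda_j$. Given $x=\kappa+e$, use Lemma 8.3 to find the class of $\kappa$ modulo $\Lambda_{j+1}$, and subtract a representative. The new point is a vector of $\Lambda_{j+1}$ plus the same error $e$. Since the radii $\delta_j$ increase with $j$, we can repeat this step until we reach $\Lambda_J$. There $\lambda_1(\Lambda_J)\ge2^{3N}\|e\|$, so (L6) recovers $e$, and hence $\kappa$.

All queries made by (L2), and all points derived from them, have polynomial bit length. Choose $R$ to exceed this length by $N$. By a union bound, with probability $1-2^{-\Omega(N)}$, the lists and one fixed choice of random bits make the decoder correct on all such inputs. It is then a deterministic procedure and can be run reversibly with polynomial overhead. Since $\delta_j<\lambda_1(\Lambda_j)/2$, repeated use of (L2) supplies the list for level $j$.

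In total we draw $q^{26}\,\mathrm{poly}(N)$ samples, each with error $2^{-\Omega(N)}$ for an absolute implied constant. If $d_0$ is large enough, the accumulated error is $2^{-\Omega(N)}$. The total time is

$$
q^{O(K)}\,\mathrm{poly}(N)=2^{O(KN(\log d)/d)}\,\mathrm{poly}(N).
$$

The last list consists of samples from $\mathcal D_{L,r_0}$, and the construction is valid for every $r_0>2D\sqrt N\lambda_N(L)$. By (L4), we obtain $N$ independent lattice vectors of length at most $4DN\lambda_N(L)$. For large $N$ this is at most $N^2\lambda_N(L)$. □
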